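# Least Squares Linear Discriminant Analysis without the Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Discriminant Analysis (LDA) maps labeled data to a low-dimensional space in which samples are compared by distance. Ye (2007) proved that one regression on a fixed class indicator matrix reproduces these distances, provided that the ranks of the between-class and within-class scatter matrices add up to the rank of the total scatter matrix. Later results that drop this condition either recover only the discriminant subspace or correct the regression in a second, data-dependent stage. In this paper, we determine what a single linear least squares problem can achieve when the condition fails. For $n$ samples in $k$ classes, we give one problem, with $n-1$ fixed responses, that is equivalent to LDA on every dataset. This number is optimal: the least number of responses is $k-1$ under the rank condition, and it is $n-1$ as soon as the rank difference is positive. We then show that, with Ye's $k$ responses, regression on $m$ copies of the data shrunk toward the class centroids distorts the LDA distances by an amount exponentially small in $m$. This distortion is exactly minimax among all least squares problems that use the data $m$ times and have at most $(n-k)/(4m+1)$ responses.

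## 1. Introduction

Linear Discriminant Analysis (LDA) selects the linear features whose variance is best explained by the class labels (Fukunaga, 1990). They are usually computed from a generalized eigenvalue problem and then passed to a distance-based classifier such as K-Nearest-Neighbor (K-NN). With two classes there is one feature, and regression on the label finds it. With more classes, the classifier depends on the metric of the discriminant subspace as well as on the subspace itself. Regression generally finds the right subspace with a different metric.

Ye (2007) identified an important exception. For a particular indicator matrix, the regression weights and the LDA transformation agree up to an orthogonal transformation whenever the scatter matrices satisfy

$$\operatorname{rank}(S_b)+\operatorname{rank}(S_w)-\operatorname{rank}(S_t)=0. \tag{1}$$

This holds for linearly independent samples. It fails whenever $S_w$ is nonsingular and $S_b\ne0$, which is the usual situation when there are many more samples than features.

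Sun et al. (2009) extended the result to other generalized eigenvalue problems under a similar condition. Without such a condition, Lee and Kim (2015) and Nie et al. (2022) proved that regression and LDA yield the same subspace. Zhang et al. (2010) related ridge regression to regularized LDA through a data-dependent rescaling of the discriminant directions. The LDA metric itself can be recovered by following the regression with a small eigenvalue problem, as in optimal scoring (Hastie et al., 1994) and in the two-stage method of Sun et al. (2010). Bing et al. (2024) gave an explicit $k\times k$ matrix, estimated from the fitted regression, that converts regression coefficients into discriminant directions. These results do not settle Ye's original question beyond Eq. (1): can one linear least squares problem, with no subsequent correction, produce the LDA metric?

In this paper, we answer the question in its exact and approximate forms.

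- **Exact equivalence.** One equality-constrained least squares problem with $n-1$ fixed responses is equivalent to LDA on every dataset (Theorem 4.1). For any prescribed ranks of the scatter matrices, the least possible number of responses is $k-1$ if Eq. (1) holds, and $n-1$ if it fails (Theorem 4.2).
- **Optimal approximate equivalence.** An unconstrained problem built from Ye's indicator matrix and $m$ shrunken copies of the data returns Ye's solution under Eq. (1). Otherwise its error decays exponentially in $m$ (Theorem 5.1). No least squares problem that uses the data $m$ times has a smaller worst-case distortion, unless it has more than $(n-k)/(4m+1)$ responses (Theorem 5.2).

Several tools are classical. Theorem 4.1 uses the difference between an unrestricted and a restricted regression, which for nonsingular $S_t$ is governed by a lemma of Khatri (1966). Theorem 4.2 applies theorems of Cassels (1964) and Pfister (1965) on sums of squares. Theorem 5.1 uses Zolotarev's rational functions, following their use for the polar decomposition (Nakatsukasa & Freund, 2016) and the matrix square root (Gawlik, 2019). Theorem 5.2 requires more than Zolotarev's scalar optimality theorem, because regression weights are vector-valued functions of many variables. Indeed, by Theorem 4.1, its conclusion is false for $n-1$ responses. All proofs are in the Appendix.

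## 2. Overview of LDA and Least Squares LDA

Fix the labels of $n$ samples in $k\ge2$ nonempty classes of sizes $n_1,\dots,n_k$. Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be the data matrix, $\tilde X$ its centered version, and $H=\tilde X/\sqrt n$. The indicator matrix $Y\in\mathbb R^{n\times k}$ of Ye (2007) is

$$Y_{ij}=\sqrt{n/n_j}\;\mathbf 1[x_i\text{ is in class }j]-\sqrt{n_j/n}.$$

The centered vectors in $\mathbb R^n$ form an orthogonal sum $\mathcal B\oplus\mathcal W$. Here $\mathcal B$, of dimension $k-1$, consists of the centered vectors that are constant on each class. The space $\mathcal W$, of dimension $n-k$, consists of the vectors that sum to zero on each class. The orthogonal projection onto $\mathcal B$ is $\Pi=YY^T/n$. The total, between-class and within-class scatter matrices are

$$S_t=HH^T,\qquad S_b=H\Pi H^T=H_bH_b^T,\qquad S_w=H(I-\Pi)H^T,$$

where $H_b=\tilde XY/n$. Denote their ranks by $t$, $q$ and $p$, respectively, and the *rank difference* by $\delta=q+p-t$.

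Whitening on the range of $H$ and taking the singular value decomposition of the whitened $H_b$ gives a matrix $\hat G\in\mathbb R^{d\times t}$ with

$$\operatorname{range}(\hat G)=\operatorname{range}(H),\qquad \hat G^TS_t\hat G=I_t,\qquad \hat G^TH_b=\begin{pmatrix}\operatorname{diag}(\alpha_1,\dots,\alpha_q)\,Q^T\\0\end{pmatrix}. \tag{2}$$

Here $Q\in\mathbb R^{k\times q}$ has orthonormal columns, and $1\ge\alpha_1\ge\dots\ge\alpha_q>0$ are the canonical correlations between features and labels. We set $\alpha_i=0$ for $q<i\le t$.

As in Ye (2007), the LDA transformation $G$ consists of the first $q$ columns of $\hat G$. They form an $S_t$-orthonormal basis of $\operatorname{range}(S_t^+S_b)$, so $GG^T$ depends only on the data. Least Squares LDA (LS-LDA) is the minimum-norm minimizer of $\|\tilde X^TW-Y\|_F$, namely

$$W^{MLR}=S_t^+H_b=G\operatorname{diag}(\alpha_1,\dots,\alpha_q)\,Q^T. \tag{3}$$

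Since $\hat G^TS_w\hat G=\operatorname{diag}(1-\alpha_i^2)$, exactly $\delta$ of the $\alpha_i$ lie strictly between 0 and 1. Thus $\delta=0$ gives $W^{MLR}=GQ^T$, which is Ye's theorem.

We say that $W\in\mathbb R^{d\times\ell}$ has *distortion at most $\rho$* if

$$\|G^Tx\|\le\|W^Tx\|\le\rho\,\|G^Tx\|\qquad\text{for all }x\in\mathbb R^d. \tag{4}$$

We call $W$ *equivalent to LDA* if this holds with $\rho=1$. This means that $WW^T=GG^T$, or equivalently that $W=[G,0]\,O$ for an orthogonal matrix $O$. Either property holds *up to scale* if it holds for $\lambda W$, where $\lambda>0$ may depend on the dataset.

Eq. (4) applies to test points as well as training points. For example, $W$ and $G$ select the same $K$ neighbors of a query whenever its $(K+1)$-th smallest LDA distance exceeds $\rho$ times its $K$-th smallest.

## 3. Least Squares Formulations

To prove optimality, we need a broad definition of a single least squares problem. A *formulation* is a problem

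$$\min_Z\|AZ-T\|_F^2\quad\text{subject to}\quad BZ=C,\qquad\text{with output } W=EZ. \tag{5}$$

The entries of $A,T,B,C$ are affine functions of $X$, and $E$ is constant. The sizes of these matrices are unrestricted, and their coefficients may depend on the labels in any way. The constraint may be absent, and it is understood in the least squares sense if it is inconsistent. We always take the solution $Z$ of minimum Frobenius norm.

Two numbers measure the size of a formulation. Its *width* $\ell$ is the number of responses, that is, the number of columns of $T$ and of $W$. It has *order at most $m$* if every rank-one change of $X$ changes

$$\begin{pmatrix}A&T\\B&C\end{pmatrix}$$

by a matrix of rank at most $m$. This holds, in particular, if the array is a constant plus $m$ terms of the form $MXM'$ or $MX^TM'$ with constant $M,M'$. The order thus bounds from below the number of times the data are used. LS-LDA has width $k$ and order one.

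Both lower bounds start from the following lemma.

**Lemma 3.1.** *Let $W(X)$ be the output of a formulation.*

*(a) If the entries of $X(z)$ are real rational functions of $z$, then so are those of $W(X(z))$, outside the zero set of some nonzero polynomial.*

*(b) Suppose that the order is at most $m$ and that $X(z)=X_0+gz^T$, where $X_0$ and $g\in\mathbb R^d$ are fixed and $z$ ranges over a subspace of $\mathbb R^n$. Then there are a polynomial $D\not\equiv0$ and a polynomial matrix $M$, both of total degree at most $2m$, such that $W(X(z))=M(z)/D(z)$ whenever $D(z)\neq0$.*

## 4. Exact Equivalence between Least Squares and LDA

Let $J\in\mathbb R^{n\times(n-1)}$ be a fixed matrix whose columns are an orthonormal basis of the centered vectors. Its rows give each sample its own code. We regress these codes on the features twice, once freely and once with all class means of the fitted values forced to be zero:

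$$\begin{aligned}\min_{U,V}\quad&\|\tilde X^TU-\sqrt n\,J\|_F^2+\|\tilde X^TV-\sqrt n\,J\|_F^2\\ \text{subject to}\quad&Y^T\tilde X^TV=0.\end{aligned} \tag{6}$$

The output is $W=U-V$. This is a formulation of width $n-1$ and order at most two.

**Theorem 4.1.** *For every $X\in\mathbb R^{d\times n}$, the output of Eq. (6) is equivalent to LDA.*

The conclusion of Ye's theorem therefore holds with no hypothesis on the data, at the cost of more responses. One might expect a rank difference of $\delta$ to require only about $\delta$ extra responses. The main result of this section shows that the whole cost is incurred already at $\delta=1$.

**Theorem 4.2.** *Fix ranks $(q,p,t)$ with $q\ge1$ that are attained by some $X\in\mathbb R^{d\times n}$. Let $\mathcal S$ be the set of all data matrices with these ranks.*

*(a) The least width of a formulation that is equivalent to LDA throughout $\mathcal S$ equals*

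$$\begin{cases}k-1&\text{if }\delta=0,\\ n-1&\text{if }\delta\ge1.\end{cases}$$

*(b) Suppose that $\delta\ge1$, $q\ge2$ and $n\ge6$. Then even equivalence up to scale throughout $\mathcal S$ requires width at least $(n+1)/2$.*

The order is unrestricted here. The proof of the lower bounds needs only that the output be rational on a nonempty open set of parameters of one rational family of datasets. It therefore also applies to every procedure made of a bounded number of arithmetic operations, comparisons and pseudo-inverses, including chains of regressions in which later responses are computed from earlier fits. Two-stage methods reach width $q$ because their second stage takes square roots. Theorem 4.2 shows that some such non-rational step is unavoidable.

## 5. Optimal Approximation with a Class Indicator Matrix

We now return to the indicator matrix $Y$ and modify the inputs of the regression. For $0<\theta\le1$, let

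$$X_\theta=\tilde X\big(\Pi+\theta(I-\Pi)\big).$$

If $x_i$ is in class $j$, the $i$-th column of $X_\theta$ is $(c^{(j)}-c)+\theta(x_i-c^{(j)})$, where $c^{(j)}$ is the class centroid and $c$ is the global centroid. Each training sample is thus shrunk toward its class centroid. The resulting weights are applied to the original, unshrunken points.

**Lemma 5.1.** *The minimum-norm minimizer of $\|X_\theta^TW-Y\|_F$ is*

$$G\operatorname{diag}\big(\varphi_\theta(\alpha_1),\dots,\varphi_\theta(\alpha_q)\big)Q^T,\qquad\text{where}\quad\varphi_\theta(\alpha)=\frac{\alpha}{\alpha^2+\theta^2(1-\alpha^2)}.$$

For $0<a<1$, let $\mathcal D_a$ be the set of data matrices with $q\geq1$ and $\alpha_q\ge a$. On $\mathcal D_a$, the rescaled LS-LDA solution $W^{MLR}/a$ has distortion at most $1/a$. By Eq. (3), no rescaling does better when $\alpha_1=1$ and $\alpha_q=a$.

To reduce the distortion, we combine several functions $\varphi_\theta$ into one that is nearly constant on $[a,1]$. For $m\ge1$, Zolotarev's function is

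$$r(\alpha)=\mu\,\alpha\,\frac{\prod_{j=1}^{m-1}(\alpha^2+\gamma_{2j})}{\prod_{j=1}^{m}(\alpha^2+\gamma_{2j-1})},\qquad \gamma_i=a^2\,\frac{\operatorname{sn}^2\big(i\mathsf K/(2m)\big)}{\operatorname{cn}^2\big(i\mathsf K/(2m)\big)}. \tag{7}$$

The Jacobi functions and the complete elliptic integral $\mathsf K$ have modulus $\sqrt{1-a^2}$, and $\mu$ is chosen so that $r(1)=1$. Put $\rho_m=\max_{[a,1]}r$. We use the following known facts (Akhiezer, 1990; Beckermann & Townsend, 2017, Section 3; Gawlik, 2019, Section 3.1).

- **(Z1)** We have $0<\gamma_1<\dots<\gamma_{2m-1}$ and $1\le r\le\rho_m$ on $[a,1]$. There are points $a=\zeta_0<\dots<\zeta_{2m}=1$ with $r(\zeta_i)=1$ for even $i$ and $r(\zeta_i)=\rho_m$ for odd $i$.
- **(Z2)** The numbers $\rho_m$ satisfy

$$\rho_1=\frac{1+a}{2\sqrt a},\qquad\rho_{2m}=\frac{1+\rho_m}{2\sqrt{\rho_m}},\qquad\frac{\rho_m-1}{\rho_m+1}\le4\exp\Big(-\frac{\pi^2m}{\log(4/a)}\Big).$$

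Set $\theta_j^2=\gamma_{2j-1}/(1+\gamma_{2j-1})$, so that $\varphi_{\theta_j}(\alpha)=(1+\gamma_{2j-1})\,\alpha/(\alpha^2+\gamma_{2j-1})$. Partial fractions give real numbers $b_j$, depending only on $a$ and $m$, with $r=\sum_{j=1}^m b_j\varphi_{\theta_j}$. We propose the unconstrained problem

$$\min_{W_1,\dots,W_m}\ \sum_{j=1}^m\|X_{\theta_j}^TW_j-b_jY\|_F^2,\qquad\text{with output }W=\sum_{j=1}^mW_j. \tag{8}$$

It has width $k$ and order at most $m$. For $m=1$ we have $b_1=1$ and $\theta_1^2=a/(1+a)$, so Eq. (8) is LS-LDA run once on shrunken data.

**Theorem 5.1.** *For every $X$, the output of Eq. (8) is*

$$W=G\operatorname{diag}\big(r(\alpha_1),\dots,r(\alpha_q)\big)Q^T.$$

*If Eq. (1) holds, then $W=W^{MLR}$ is equivalent to LDA, for every choice of $a$ and $m$. For every $X\in\mathcal D_a$, whatever its rank difference, $W$ has distortion at most $\rho_m$.*

By (Z2), distortion $1+\varepsilon$ with $0<\varepsilon\le1$ is reached at

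$$m=\big\lceil\pi^{-2}\log(4/a)\log(12/\varepsilon)\big\rceil,$$

independently of $n$, $d$, $k$ and the conditioning of $S_t$. Since $a$ enters logarithmically, a crude lower bound on $\alpha_q$ suffices.

A competing formulation could use other indicator matrices, sample weights, ridge or other fixed quadratic penalties, auxiliary variables, equality constraints, or responses that depend linearly on the data. The main result of this section is that none of these devices lowers the worst-case distortion.

**Theorem 5.2.** *Let $0<a<1$ and $m\ge1$. Consider a formulation of order at most $m$ and width $\ell$, where $(4m+1)\ell\le n-k$.*

*(a) If its distortion is at most $\rho$ throughout $\mathcal D_a$, then $\rho\ge\rho_m$.*

*(b) If $k\ge3$, $d\ge2$, and its distortion up to scale is at most $\rho$ throughout $\mathcal D_a$, then $\rho\ge\sqrt{\rho_m}$.*

*Consequently, for every width $\ell$ with $k\le\ell\le(n-k)/(4m+1)$, the minimax distortion on $\mathcal D_a$ is exactly $\rho_m$. It is attained by Eq. (8), padded with zero responses.*

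## 6. Numerical Illustration

Table 1 evaluates the guarantees using (Z2). Its entries are worst-case values computed from the formulas, and no new experiments were run.

*Table 1. Worst-case excess distortion $\rho-1$ on $\mathcal D_a$, for LS-LDA and for Eq. (8).*

| $a$ | LS-LDA | $m=1$ | $m=2$ | $m=4$ |
|---|---|---|---|---|
| $1/1.023$ | $0.023$ | $6.5\times10^{-5}$ | $5.2\times10^{-10}$ | $3.4\times10^{-20}$ |
| $0.5$ | $1$ | $0.061$ | $4.3\times10^{-4}$ | $2.3\times10^{-8}$ |
| $0.1$ | $9$ | $0.74$ | $0.039$ | $1.8\times10^{-4}$ |
| $0.01$ | $99$ | $4.05$ | $0.35$ | $0.011$ |

The first row corresponds to the least favorable split of the DOC2 dataset in Ye (2007). That split has $\delta=1$ and a reported ratio $\alpha_1/\alpha_q=1.023$, so $\alpha_1=1$. Shrinking the samples before the regression reduces the excess distortion by a factor of about 350, without changing the size of the problem.

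When $\delta=1$, the choice $a=\alpha_q$ even gives exact equivalence with $m=1$, since $r(a)=r(1)=1$. This is consistent with Theorem 4.2, because $\alpha_q$ is not a rational function of the data.

## 7. Conclusion and Discussion

We have shown that multi-class LDA is a linear least squares problem on every dataset. Ye's rank condition marks exactly where the required number of responses jumps from $k-1$ to $n-1$. With $k$ responses, regression on shrunken data retains Ye's equivalence under the rank condition and, when $n\ge(4m+2)k$, attains the minimax distortion for its order.

The construction of Section 5 extends to regularized LDA, in which $S_w$ is replaced by $S_w+\Omega$ for a positive semi-definite $\Omega$, such as a ridge or Laplacian penalty. One adds $n\theta_j^2\operatorname{trace}(W_j^T\Omega W_j)$ to the $j$-th term of Eq. (8), and defines $G$ and the $\alpha_i$ using $S_t+\Omega$. The formula for $W$ and the distortion bound in Theorem 5.1 then hold with the same proof.

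Eq. (6) settles a question of representation, and we do not claim that it is faster than two-stage methods. Two questions remain open. One is the minimax distortion for widths between $(n-k)/(4m+1)$ and $n-1$. The other concerns a data-dependent scale factor, for which our bounds determine the optimal width, and the logarithm of the optimal distortion, only within a factor of two.

## Appendix

### A. Proof of Lemma 3.1

For $\tau,\eta>0$, put

$$\hat A=\begin{pmatrix}\sqrt\tau B\\A\\\sqrt\eta I\end{pmatrix},\qquad\hat T=\begin{pmatrix}\sqrt\tau C\\T\\0\end{pmatrix},\qquad Z_{\tau,\eta}=(\hat A^T\hat A)^{-1}\hat A^T\hat T.$$

As $\tau\to\infty$, this converges to the minimizer of $\|AZ-T\|_F^2+\eta\|Z\|_F^2$ on the constraint set. Letting $\eta\to0$ afterwards gives the minimum-norm solution $Z$ of Eq. (5). By Cramer's rule,

$$(Z_{\tau,\eta})_{ij}=\frac{\det(\hat A^T\hat A^{(ij)})}{\det(\hat A^T\hat A)}, \tag{9}$$

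where $\hat A^{(ij)}$ is $\hat A$ with its $i$-th column replaced by the $j$-th column of $\hat T$.

Substitute $X=X(z)$. Both determinants become polynomials in $\tau,\eta$ with coefficients rational in $z$. In the denominator, select the highest power of $\tau$ and then, among the terms with that power, the lowest power of $\eta$. Let $D(z)\not\equiv0$ be the coefficient of this monomial, and let $D_{ij}(z)$ be its coefficient in the numerator. At each $z$ where $X(z)$ is defined and $D(z)\ne0$, both limits exist, and hence $Z_{ij}=D_{ij}(z)/D(z)$. Since $W=EZ$, this proves (a).

In case (b), the array $[\hat A,\hat T]$ is a constant plus a matrix that is linear in $z$ and has rank at most $m$ for every $z$. Each of its minors therefore has degree at most $m$ on every line through the origin, and so has total degree at most $m$ in $z$. By the Cauchy–Binet formula, both determinants in Eq. (9) have degree at most $2m$ in $z$. The same is true of their coefficients $D$ and $D_{ij}$. □

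### B. Proof of Theorem 4.1

Let $\mathcal L=\operatorname{range}(H^T)$ and $\mathcal L_0=\mathcal L\cap\mathcal B^\perp$, with orthogonal projections $P_{\mathcal L}$ and $P_{\mathcal L_0}$. Since $\operatorname{range}(Y)=\mathcal B$, the constraint in Eq. (6) says that the columns of $H^TV$ lie in $\mathcal L_0$. Hence

$$H^TU=P_{\mathcal L}J,\qquad H^TV=P_{\mathcal L_0}J.$$

By minimality of the norm, the columns of $U$ and $V$ lie in $\operatorname{range}(H)$.

By Eq. (2), the columns of $H^T\hat G$ are an orthonormal basis of $\mathcal L$, and $\|\Pi H^T\hat G\xi\|^2=\sum_{i\le q}\alpha_i^2\xi_i^2$ for $\xi\in\mathbb R^t$. Thus the last $t-q$ of these columns span $\mathcal L_0$. With $F=H^TG$, it follows that $P_{\mathcal L}-P_{\mathcal L_0}=FF^T$, so

$$H^TW=FF^TJ=H^TG\,F^TJ.$$

The map $H^T$ is injective on $\operatorname{range}(H)$, which gives $W=GF^TJ$. The columns of $F$ are centered and orthonormal, so $F^TJJ^TF=I_q$. Therefore $WW^T=GG^T$. □

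### C. Proof of Theorem 4.2

*Upper bounds.* Theorem 4.1 gives width $n-1$. If $\delta=0$, regress $\sqrt n\,J_{\mathcal B}$ on the centered features, where the $k-1$ columns of $J_{\mathcal B}$ are an orthonormal basis of $\mathcal B$. The output $W=(H^T)^+J_{\mathcal B}$ satisfies

$$WW^T=(H^T)^+\Pi H^+=W^{MLR}(W^{MLR})^T=GG^T.$$

*Lower bounds.* We use two classical theorems.

- (Cassels, 1964) The polynomial $z_1^2+\dots+z_N^2$ is not a sum of fewer than $N$ squares in the field $\mathbb R(z_1,\dots,z_N)$.
- (Pfister, 1965) In a field of characteristic different from two, the nonzero sums of $2^j$ squares form a multiplicative group.

Choose orthonormal coordinates on $\mathcal B$ and $\mathcal W$, and work over $\mathbb F=\mathbb R(z_1,\dots,z_{n-1})$. Let $u_1=(z_1,\dots,z_{k-1})$ in $\mathcal B$ and, if $p\ge1$, let $v_1=(z_k,\dots,z_{n-1})$ in $\mathcal W$. If $q\ge2$, put $u_2=(-z_2,z_1,0,\dots,0)$. If $p\ge2$, put $v_2=(-z_{k+1},z_k,0,\dots,0)$.

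A nonzero vector over $\mathbb F$ has nonzero squared length. Since $q\le k-1$ and $p\le n-k$, Gram–Schmidt orthogonalization without normalization extends these choices to nonzero, pairwise orthogonal vectors $u_1,\dots,u_q$ and $v_1,\dots,v_p$ with entries in $\mathbb F$.

We have $0\le\delta\le\min(q,p)$ and $q+p-\delta=t\le d$. Let $H(z)$ have the rows

$$u_1+v_1,\ \dots,\ u_\delta+v_\delta,\quad u_{\delta+1},\ \dots,\ u_q,\quad v_{\delta+1},\ \dots,\ v_p,$$

followed by $d-t$ zero rows. Denote its $i$-th row by $h_i$. Outside the zero set of a nonzero polynomial, $X(z)=\sqrt n\,H(z)$ is a centered real data matrix. Its scatter matrices $S_b,S_w,S_t$ are diagonal, with ranks $q,p,t$. Thus $X(z)\in\mathcal S$ and

$$GG^T=\operatorname{diag}\big(\|h_1\|^{-2},\dots,\|h_q\|^{-2},0,\dots,0\big).$$

Consider a formulation of width $\ell$. By Lemma 3.1(a), the rows $w_i$ of its output may be regarded as elements of $\mathbb F^\ell$.

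(a) Equivalence gives $\|w_1\|^2=\|h_1\|^{-2}$. Multiplying by $\|h_1\|^4$ shows that $\|h_1\|^2$ is a sum of $\ell$ squares in $\mathbb F$. If $\delta\ge1$, then $\|h_1\|^2=z_1^2+\dots+z_{n-1}^2$, and Cassels' theorem gives $\ell\ge n-1$. If $\delta=0$, then $\|h_1\|^2=z_1^2+\dots+z_{k-1}^2$. Fix the remaining variables at real values for which no denominator vanishes identically. Cassels' theorem then gives $\ell\ge k-1$.

(b) Equivalence up to scale implies that $w_1,w_2\neq0$ and

$$z_1^2+\dots+z_{n-1}^2=\|h_1\|^2=\frac{\|h_2\|^2\,\|w_2\|^2}{\|w_1\|^2}.$$

Let $2^j$ be the largest power of two smaller than $n-1$. Then $2^j\ge4$ and $2^j\ge(n-1)/2$. By construction, $\|h_2\|^2$ is a sum of at most four squares. If $\ell\le2^j$, Pfister's theorem makes the right side a sum of $2^j<n-1$ squares, which contradicts Cassels' theorem. Hence $\ell\ge2^j+1\ge(n+1)/2$. □

### D. Proofs of Lemma 5.1 and Theorem 5.1

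Put $S_\theta=S_b+\theta^2S_w$. We have $X_\theta X_\theta^T=nS_\theta$ and, since $\Pi Y=Y$, also $X_\theta Y=nH_b$. The minimum-norm minimizer is therefore $S_\theta^+H_b$.

The range of $S_\theta$ equals that of $\hat G$, and $\hat G^TS_\theta\hat G=\operatorname{diag}\big(\alpha_i^2+\theta^2(1-\alpha_i^2)\big)$ is nonsingular. Hence

$$S_\theta^+=\hat G\,(\hat G^TS_\theta\hat G)^{-1}\hat G^T.$$

Multiplying by $H_b$ and using Eq. (2) proves Lemma 5.1.

In Eq. (8), both the objective and the squared norm of the unknown separate over $j$. The lemma and the identity $r=\sum_jb_j\varphi_{\theta_j}$ give the stated formula for $W$. Under Eq. (1), we have $\alpha_1=\dots=\alpha_q=1$, and $r(1)=1$ gives $W=GQ^T=W^{MLR}$. In general,

$$\|W^Tx\|^2=\sum_{i=1}^qr(\alpha_i)^2\,(G^Tx)_i^2.$$

On $\mathcal D_a$, fact (Z1) now gives Eq. (4) with $\rho=\rho_m$. □

### E. Two Lemmas for Theorem 5.2

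The first lemma extends Zolotarev's lower bound to vector-valued functions that are even. Its proof is a variant of the classical alternation argument.

**Lemma E.1.** *Let $P(s)\not\equiv0$ and $N(s)$ be vectors of even real polynomials, of degrees at most $2m$ and $2m-2$, respectively. Suppose that, for some $\sigma>0$,*

$$\|P(s)\|^2\le(1+s^2)\|N(s)\|^2\le\sigma^2\|P(s)\|^2\qquad\text{for all real } s \text{ with } s^2\le a^{-2}-1. \tag{10}$$

*Then $\sigma\ge\rho_m$.*

*Proof.* Substitute $s^2=1/\xi-1$. Then $\xi^mP$ and $\xi^{m-1}N$ are vectors of real polynomials in $\xi$. The polynomials $g=\|\xi^mP\|^2\not\equiv0$ and $f=\|\xi^{m-1}N\|^2$ are nonnegative on all of $\mathbb R$, and have degrees at most $2m$ and $2m-2$. Eq. (10) becomes

$$g\le\xi f\le\sigma^2g\qquad\text{on }[a^2,1].$$

Define

$$f_*=\mu^2\prod_{j=1}^{m-1}(\xi+\gamma_{2j})^2,\qquad g_*=\prod_{j=1}^m(\xi+\gamma_{2j-1})^2,\qquad\Delta=fg_*-f_*g.$$

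Then $\deg\Delta\le4m-2$, and $\xi\Delta=g_*\cdot\big(\xi f-r(\sqrt\xi)^2g\big)$ for $\xi>0$.

Suppose that $\sigma<\rho_m$. By (Z1), $\Delta(\zeta_i^2)\ge0$ for even $i$, and $\Delta(\zeta_i^2)\le0$ for odd $i$. Also $\Delta(-\gamma_i)\le0$ for odd $i$, where $g_*$ vanishes, and $\Delta(-\gamma_i)\ge0$ for even $i$, where $f_*$ vanishes. Thus $\Delta$ weakly alternates in sign on the $4m$ points

$$-\gamma_{2m-1}<\dots<-\gamma_1<\zeta_0^2<\dots<\zeta_{2m}^2.$$

Its divided difference on these points is zero, because $\deg\Delta<4m-1$. The weights of a divided difference are nonzero and alternate in sign, so all $4m$ values of $\Delta$ vanish. Hence $\Delta\equiv0$.

It follows that $r(\sqrt\xi)\le\sigma$ at every point of $[a^2,1]$ where $g\ne0$, and by continuity on the whole interval. This contradicts $\sigma<\rho_m$. □

The second lemma produces the required evenness. The Borsuk–Ulam theorem does not apply directly, because the normalized map below may be undefined at some points of the sphere. We instead count complex solutions modulo conjugation, an idea used in algebraic proofs of that theorem (see Pfister, 1995).

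**Lemma E.2.** *Let $F_+:\mathbb R^\nu\to\mathbb R^i$ be an even polynomial map and $F_-:\mathbb R^\nu\to\mathbb R^j$ an odd polynomial map, where $i,j\ge1$ and $i+j\le\nu$. Suppose that $F=(F_+,F_-)$ does not vanish identically on the unit sphere. Then there is a sequence of unit vectors along which $F/\|F\|$ is defined and converges to a vector $(f_+,f_-)$ with $f_+=0$ or $f_-=0$.*

*Proof.* Let $*:\mathbb R^i\times\mathbb R^j\to\mathbb R^{i+j-1}$ be multiplication of polynomials, written in terms of their coefficient vectors. It is bilinear, and a product is zero only if one of its factors is zero. Put

$$h=F^TF,\qquad\psi=(F_+*F_-)/h,$$

and pad $\psi$ with zeros to $\nu-1$ components. Then $h$ is even, and $\psi$ is odd, rational, and bounded on the real points with $h\ne0$. It suffices to find real unit vectors along which $\psi\to0$. Indeed, any limit point of $F/\|F\|$ along them satisfies $f_+*f_-=0$.

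Let $\mathcal U=\{v\in\mathbb C^\nu:v^Tv=1,\ h(v)\ne0\}$. This is a nonempty Zariski-open subset of an irreducible quadric of dimension $\nu-1$. Consider

$$\mathcal I=\{(v,\Lambda)\in\mathcal U\times\mathbb C^{(\nu-1)\times\nu}:\ \Lambda v=\psi(v)\}.$$

It is an affine bundle over $\mathcal U$ with fibers of dimension $(\nu-1)^2$. It is therefore irreducible of dimension $\nu(\nu-1)$, which is also the dimension of the space of matrices $\Lambda$.

A morphism between irreducible complex varieties of equal dimension has fibers of constant finite cardinality, possibly zero, over a nonempty Zariski-open set (Harris, 1992, Lecture 7). Hence there are a nonzero polynomial $\Phi$ and an integer $\kappa$ such that $\Lambda v=\psi(v)$ has exactly $\kappa$ solutions in $\mathcal U$ whenever $\Phi(\Lambda)\ne0$.

For real $\Lambda$, the solutions are permuted by $v\mapsto-v$ and $v\mapsto\bar v$. The equality $\bar v=-v$ is incompatible with $v^Tv=1$, so the nonreal solutions fall into orbits of size four. Thus, for every real $\Lambda$ with $\Phi(\Lambda)\ne0$, the number of real solutions is congruent to $\kappa$ modulo 4.

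Choose a real $\Lambda_0$ of rank $\nu-1$, with $\Phi(\Lambda_0)\ne0$, whose kernel is spanned by a unit vector $v_0$ with $h(v_0)\ne0$. This is possible because the conditions on the rank and the kernel define a nonempty open set of real matrices. For all small $\epsilon>0$ we have $\Phi(\Lambda_0/\epsilon)\neq0$, and the corresponding equation is $\Lambda_0v=\epsilon\psi(v)$.

Since $\psi$ is bounded, all real solutions approach $\pm v_0$ as $\epsilon\to0$. The map $\Lambda_0$ is invertible on the tangent space $v_0^\perp$. By the implicit function theorem, for small $\epsilon$ there is exactly one real solution near $v_0$ and exactly one near $-v_0$. Hence $\kappa\equiv2\pmod4$.

Every real $\Lambda$ with $\Phi(\Lambda)\ne0$ therefore admits a real solution $v$, and this solution satisfies $\|\psi(v)\|\le\|\Lambda\|_F$. Such matrices can be taken arbitrarily close to zero. □

### F. Proof of Theorem 5.2

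*Step 1: a family of datasets.* Fix a unit vector $u\in\mathcal B$. In the space $\mathbb Ru\oplus\mathcal W$, consider the open cone

$$\Gamma=\{z:\ u^Tz>a\|z\|\}.$$

Let $e_1,e_2$ denote standard basis vectors of $\mathbb R^d$, and let $w_i$ denote the $i$-th row of the output.

For (a), take $X(z)=\sqrt n\,e_1z^T$ with $z\in\Gamma$. Its only nonzero canonical correlation is $u^Tz/\|z\|$, so $X(z)\in\mathcal D_a$. Also $GG^T=e_1e_1^T/\|z\|^2$. Eq. (4) with $x=e_1$ gives

$$1\le\|z\|\,\|w_1\|\le\rho.$$

Write the output as $M/D$, as in Lemma 3.1(b). Let $N$ be the first row of $M$, let $P=(D,0,\dots,0)$, and let $\sigma=\rho$.

For (b), choose a unit vector $u'\in\mathcal B$ orthogonal to $u$, and take $X(z)=\sqrt n\,(e_1z^T+e_2u'^T)$. The canonical correlations are $1$ and $u^Tz/\|z\|$, so again $X(z)\in\mathcal D_a$. Now $GG^T=e_1e_1^T/\|z\|^2+e_2e_2^T$. Applying Eq. (4) to $\lambda W$ at $e_1$ and at $e_2$ gives $w_2\ne0$ and

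$$\rho^{-1}\|w_2\|\le\|z\|\,\|w_1\|\le\rho\,\|w_2\|.$$

Again write the output as $M/D$. Let $N$ be $\rho$ times the first row of $M$, let $P$ be the second row of $M$, and let $\sigma=\rho^2$.

In both cases, $P\not\equiv0$ and $N$ are polynomial maps into $\mathbb R^\ell$ of degree at most $2m$, and

$$\|P(z)\|^2\le\|z\|^2\|N(z)\|^2\le\sigma^2\|P(z)\|^2. \tag{11}$$

This holds on $\Gamma$ wherever $D\neq0$, and hence on the closure of $\Gamma$ by continuity. It remains to prove that $\sigma\ge\rho_m$.

*Step 2: degrees.* By Eq. (11), $N\not\equiv0$. Choose a ray in $\Gamma$ on which the leading homogeneous parts of both $P$ and $N$ are nonzero. Comparing growth along this ray in Eq. (11) gives

$$\deg N=\deg P-1\le2m-1.$$

Replace $z$ by $\lambda z$, divide Eq. (11) by $\lambda^{2\deg P}$, and let $\lambda\to\infty$. This shows that the leading parts also satisfy Eq. (11). We may thus assume that $P$ and $N$ are homogeneous.

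*Step 3: reduction to one variable.* For a unit vector $v\in\mathcal W$, put

$$P_v(s)=P(u+sv),\qquad N_v(s)=N(u+sv).$$

By Eq. (11), the pair $(P_v,N_v)$ satisfies Eq. (10). It is described by $(2m+1)\ell+2m\ell=(4m+1)\ell$ real coefficients.

Each coefficient of $s^i$ is a homogeneous polynomial of degree $i$ in $v$. The coefficients of the even powers of $s$ therefore form an even map $F_+(v)$, and those of the odd powers form an odd map $F_-(v)$. These maps do not both vanish identically on the unit sphere. Otherwise $P$ would vanish on $u+\mathcal W$, and then everywhere by homogeneity.

Since $(4m+1)\ell\le n-k=\dim\mathcal W$, Lemma E.2 applies. It gives a limit $(P_\infty,N_\infty)\ne(0,0)$ of normalized pairs $(P_v,N_v)$ in which either all odd powers or all even powers of $s$ are absent.

Eq. (10) is preserved under a common rescaling of the pair and under limits of coefficients. It thus holds for $(P_\infty,N_\infty)$, and its upper inequality forces $P_\infty\not\equiv0$. If the pair is odd in $s$, divide both members by $s$, which preserves Eq. (10) by continuity. In either case we obtain an even pair of degrees at most $2m$ and $2m-2$. Lemma E.1 gives $\sigma\ge\rho_m$, which proves (a) and (b).

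The final assertion of the theorem follows from (a) and Theorem 5.1. □
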